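\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{S^m_{\rho,\delta}}
\newcommand{\Gev}{\mathcal{G}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Alp}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Approximation of H\"ormander Symbols in Fr\'echet Metrics:\\
Universality, Exact Parameter Asymptotics, and Obstructions}
\author{Claude}
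\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudodifferential operator can be approximated by replacing its symbol with a neural network. We ask whether one finite network can do this at all frequencies simultaneously, in the Fr\'echet metric of the non-separable H\"ormander class $\Sym$, and how many parameters it needs. We show that shallow cosine networks with a fixed encoding are dense in every such class. For Gevrey symbols of index $s>1$ in $D$ variables, the number of parameters needed for an error $\eps$ is asymptotic to an explicit constant times $(\ln\frac1\eps\,\ln\ln\frac1\eps)^{1+sD}$. The lower bound covers every architecture with a given sensitivity to its parameters, whatever its depth or the size of its weights, and shallow cosine networks come arbitrarily close to the constant. Finally, feed-forward networks with polynomially growing activations can be universal if and only if $(\rho,\delta)=(1,0)$, while ReLU, $\tanh$, or GELU networks cannot even approximate the symbol of a Riesz transform in dimension at least two.
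\end{abstract}

\noindent\textit{Keywords:} Neural Networks, Symbol Approximation, H\"ormander Classes, Fr\'echet Spaces, Gevrey Classes, Metric Entropy\\
\textit{2020 MSC:} 41A25, 41A46, 42A55, 47G30, 68T07

\section{Introduction}

Operator learning seeks neural surrogates for maps between function spaces. Its universal approximation theorems, from Chen and Chen \cite{CC} to those for Fourier neural operators \cite{KLM}, control the error on a compact set of inputs, where high frequencies can be discarded. For a pseudodifferential operator this loses essential information, because ellipticity and the principal symbol are determined by arbitrarily high frequencies. One may instead represent the symbol by a network, as in \cite{SLH}, and ask for convergence in the topology of the symbol class.

We work on $X=(\R/\Z)^n\times\R^d$ with $n\geq0$ and $d\geq1$, and we put $D=n+d$ and $\jb{\xi}=(1+|\xi|^2)^{1/2}$. The case $n=0$ is that of Fourier multipliers, for which we set $\delta=0$.

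\begin{definition}[H\"ormander Symbols \cite{H3}]
Let $m\in\R$, $0<\rho\leq1$, and $0\leq\delta<1$. For $\alpha=(\alpha',\alpha'')\in\Z_+^n\times\Z_+^d$ and $a:X\to\CC$ put
\[
w_\alpha(\xi)=\jb{\xi}^{-m-\delta|\alpha'|+\rho|\alpha''|},\qquad
p_\ell(a)=\max_{|\alpha|\leq\ell}\,\sup_{(x,\xi)\in X}w_\alpha(\xi)\,|\partial_x^{\alpha'}\partial_\xi^{\alpha''}a(x,\xi)|,
\]
with $p_\ell(a)=\infty$ if $a\notin C^\ell$. Then $a\in\Sym$ if $p_\ell(a)<\infty$ for all $\ell$.
\end{definition}

We measure errors by the Fr\'echet metric
\[
d_S(a)=\sum_{\ell=0}^\infty 2^{-\ell}\frac{p_\ell(a)}{1+p_\ell(a)},
\]
where the fraction is read as $1$ if $p_\ell(a)=\infty$. An approximant therefore need not be a symbol itself.

Network approximation of symbols in such metrics was proposed by Abdeljawad and Dittrich \cite{AD}. Building on Siegel and Xu \cite{SX}, they obtain sufficient widths for the exponential spectral Barron space on a bounded domain. They also treat a class of bandlimited functions, and they leave the full H\"ormander class open.

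The full class presents a new difficulty: it is not separable. A symbol may carry an independent sign on each of infinitely many dyadic annuli. Hence no countable collection of architectures that depend continuously on their parameters can be dense; de Feo \cite{dF} identifies this kind of obstruction for operator norms. On the other hand, networks on an unbounded domain need not depend continuously on their weights in a uniform norm. This leads to our question. \emph{Can one finite network follow a symbol through all frequencies, how sensitive to its weights must it be, and how many weights does it need?}

The existing theory on unbounded domains does not decide this. Van Nuland \cite{vN} describes the uniform closure of networks whose activation has limits at $\pm\infty$, and Neufeld and Schmocker \cite{NS} prove universality in weighted spaces. Closest to our density theorem is the work of Laczkovich and Ruzsa \cite{LR}, who approximate functions with a tamely growing derivative, uniformly on $\R$, by elementary formulas of bounded rank. Their theorem concerns function values, whereas we need weighted estimates for derivatives. Networks that store large tables in a few real weights are known on bounded domains \cite{Y}, recently also in Sobolev norms \cite{LYZ}. For pseudodifferential operators, numerical symbol expansions are developed in \cite{DY} and statistical learning rates in \cite{CS}. We know of no earlier density theorem or rate for networks in the topology of $\Sym$.

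Our answers are expressed through the volume of $X_R=\{(x,\xi)\in X:\jb{\xi}\leq R\}$ in H\"ormander's metric,
\[
V(R)=\int_{\jb{\xi}\leq R}\jb{\xi}^{n\delta-d\rho}\,d\xi .
\]
A model has \emph{sensitivity} $\kappa$ if, on $X_R$, its Lipschitz constant with respect to the parameters is $O(e^{\kappa V(R)})$. This scale is forced by the problem. For every $\kappa>0$, shallow cosine networks with a fixed encoding of sensitivity $\kappa$ are dense in $\Sym$ (Theorem~\ref{thm:dense}). No countable family of models with Lipschitz constants $e^{o(V(R))}$ is dense (Proposition~\ref{prop:zero}).

Our main result concerns the symbols with $w_\alpha|\partial^\alpha a|\leq A^{|\alpha|}|\alpha|!^s$, where $s>1$. Among all models of sensitivity $\kappa$, the least number of real parameters that achieves the error $\eps$ on this class is
\begin{equation}\label{eq:main}
W_\kappa(\eps)\sim\frac1\kappa\,\frac{2s}{1+sD}\Bigl(\frac A\pi\Bigr)^{D}
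\Bigl(\log_2\frac1\eps\;\ln\ln\frac1\eps\Bigr)^{1+sD}\qquad(\eps\to0).
\end{equation}
Encoded shallow cosine networks attain this value up to any prescribed factor greater than one (Theorems~\ref{thm:upper} and~\ref{thm:main}).

We then turn to ordinary feed-forward networks. If the activations have polynomially growing Lipschitz constants, universality is possible exactly for $(\rho,\delta)=(1,0)$ (Theorem~\ref{thm:tempered}). If they are asymptotic to polynomials, as ReLU, $\tanh$, and GELU are, then for $d\geq2$ only symbols with a polynomial leading part can be approximated (Theorem~\ref{thm:rigid}).

Several ingredients are classical. We localize as in \cite[Section 18.4]{H3} and expand the pieces in Fourier series as in \cite{CM}. The coefficients are stored by interpolation on a lacunary sequence, which goes back to Strzelecki \cite{St}; see \cite{GH}. The lower bound uses the idea of entropy per unit length of Kolmogorov and Tikhomirov \cite{KT} and the counting principle behind Lipschitz widths \cite{PW}. Sharp entropy asymptotics for compact classes with exponentially decaying coefficients can be found in \cite{AB}. Our theorems concern expressivity with exact real weights and make no claim about training.

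Section~\ref{sec:prelim} introduces the target class, the models, and a decomposition of $X$. Section~\ref{sec:upper} constructs the networks, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:ff} treats feed-forward networks.

\section{Preliminaries}\label{sec:prelim}

We fix $n,d,m,\rho,\delta$, together with $s>1$ and $A>0$. With $\gamma=n\delta+d(1-\rho)$, polar coordinates give
\begin{equation}\label{eq:V}
V'(R)\sim|\mathbb{S}^{d-1}|\,R^{\gamma-1}\qquad(R\to\infty).
\end{equation}
Thus $V(R)\asymp\ln R$ if $(\rho,\delta)=(1,0)$, and $V(R)\asymp R^\gamma$ with $\gamma>0$ otherwise. As in \cite{AD}, we pass between the metric and the semi-norms by splitting the series:
\begin{equation}\label{eq:split}
d_S(a)\leq2p_\ell(a)+2^{-\ell},\qquad\qquad p_\ell(a)\geq1\ \Longrightarrow\ d_S(a)\geq2^{-\ell-1}.
\end{equation}
Below, $\eta>0$ is a small number. Constants in $O(\eta)$ depend only on the fixed data. All other constants may also depend on $\eta$, but not on the order of differentiation or on the cell index $\nu$.

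\subsection{Gevrey Symbols}

\begin{definition}[Gevrey Symbols]
The class $\Gev$ consists of all $a\in C^\infty(X)$ such that $w_\alpha|\partial^\alpha a|\leq A^{|\alpha|}|\alpha|!^s$ on $X$ for every $\alpha$.
\end{definition}

Without the weights $w_\alpha$, this is the estimate that \cite[Lemma 3.4]{AD} gives for the unit ball of the exponential spectral Barron space $\mathcal B_{\beta,c}$, with $s=1/\beta$ and $A=(c\beta)^{-1/\beta}$. We write
\[
H(t)=\frac{2s}{1+sD}\Bigl(\frac A\pi\Bigr)^D(t\ln t)^{1+sD}.
\]

Fix $s'\in(1,s)$. A \emph{cutoff} is a function $\chi\in C_c^\infty(\R^D;[0,1])$ with $|\partial^\alpha\chi|\leq B^{|\alpha|+1}|\alpha|!^{s'}$ for some $B$ and all $\alpha$. There are cutoffs equal to one on a given cube and supported in a given neighborhood of it \cite[Theorem 1.4.2]{H1}. Multiplication by a cutoff preserves the Gevrey constant: for every $A'>0$,
\begin{equation}\label{eq:product}
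|\partial^\alpha u|\leq A'^{|\alpha|}|\alpha|!^s\ \text{ on }\operatorname{supp}\chi\text{ for all }\alpha
\quad\Longrightarrow\quad
|\partial^\alpha(\chi u)|\leq CA'^{|\alpha|}|\alpha|!^s\ \text{ for all }\alpha.
\end{equation}
This follows from the Leibniz rule and $\binom kj(k-j)!^s\leq k!^s/j!^s$, with $C=B\sum_j(B/A')^jj!^{s'-s}$.

For $t\geq0$ and $\tau>1$ we also have
\begin{equation}\label{eq:assoc}
\sup_{k\geq0}\frac{t^k}{k!^s}\leq e^{st^{1/s}}\leq C_\tau\sup_{k\geq0}\frac{(\tau t)^k}{k!^s},
\end{equation}
as one sees from $e^{t^{1/s}}=\sum_k\tau^{-k/s}(\tau t)^{k/s}/k!$.

Finally, let $\Gamma=(2\pi/P)\Z^D$ and $\omega(\zeta)=s(|\zeta|_\infty/A')^{1/s}$. The number of $\zeta\in\Gamma$ with $\omega(\zeta)\leq t$ is asymptotic to $(PA'/\pi)^D(t/s)^{sD}$. Integrating over $0\leq t\leq\Lambda$ gives, as $\Lambda\to\infty$,
\begin{equation}\label{eq:count}
\#\{\zeta\in\Gamma:\omega(\zeta)\leq\Lambda\}=O(\Lambda^{sD}),\qquad
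2\sum_{\zeta\in\Gamma}(\Lambda-\omega(\zeta))_+\sim\frac{2s}{1+sD}\Bigl(\frac{PA'}\pi\Bigr)^D\Bigl(\frac\Lambda s\Bigr)^{1+sD}.
\end{equation}

\subsection{Models and Their Sensitivity}

\begin{definition}[Sensitivity]
A \emph{model} with $W$ parameters is a family of functions $F_\theta:X\to\CC$, $\theta\in\R^W$. It has \emph{sensitivity} $\kappa>0$ if for every $M>0$ there is $C_M$ such that
\[
\sup_{X_R}\,\jb{\xi}^{-m}|F_\theta-F_{\theta'}|\leq C_M\,e^{\kappa V(R)}\,|\theta-\theta'|_\infty
\qquad\text{for all }R\geq1\text{ and }\theta,\theta'\in[-M,M]^W.
\]
\end{definition}

The constant $C_M$ may depend on $M$ and on the model in any way, so neither the size of the weights nor the depth is restricted. In $S^m_{1,0}$ the condition says that the Lipschitz constant grows at most like $R^{\kappa|\mathbb{S}^{d-1}|}$. For example, every multilayer perceptron with a Lipschitz activation has sensitivity $1/|\mathbb{S}^{d-1}|$ in $S^0_{1,0}$.

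\subsection{Decomposition into Cells}

To obtain exact constants we need cells on which the weights are almost constant and which overlap very little. Put
\[
r=\eta^2,\qquad Q=[-r/2,r/2]^D,\qquad\lambda_j=(1+\eta)^j,\qquad Y_j=\{(x,\xi):\lambda_j\leq\jb{\xi}<\lambda_{j+1}\}.
\]
For each $j\geq0$, tile $X$ by a grid of closed boxes with side $1/\lceil\lambda_j^\delta/r\rceil$ in the $x$-directions and $r\lambda_j^\rho$ in the $\xi$-directions. The boxes that meet $Y_j$ are the \emph{cells of level $j$}, and those contained in $Y_j$ are called \emph{inner}. The cells cover $X$, and inner cells have disjoint interiors.

Number the cells by $\nu=1,2,\dots$ so that the level $j(\nu)$ is non-decreasing. Let $T_\nu$ be the translation and coordinatewise dilation that maps $Q$ onto the $\nu$-th cell. It is injective on $2Q$, and $T_\nu^{-1}$ denotes the inverse of this restriction. For a function $a$ on $X$ put
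\[
a_\nu=\lambda_{j(\nu)}^{-m}\,a\circ T_\nu\qquad\text{on }2Q.
\]

\begin{lemma}[Geometry of the Cells]\label{lem:cells}
For small $\eta$ there is $\tau\in(1,2)$ with $\tau=1+O(\eta)$ such that the following holds.
\begin{enumerate}
\item[(1)] For $z\in2Q$, $(x,\xi)=T_\nu z$, and $a\in C^{|\alpha|}(X)$,
\[
\tau^{-|\alpha|-1}w_\alpha(\xi)|\partial^\alpha a(x,\xi)|\leq|\partial^\alpha a_\nu(z)|\leq\tau^{|\alpha|+1}w_\alpha(\xi)|\partial^\alpha a(x,\xi)|.
\]
\item[(2)] The sets $T_\nu(2Q)$ form a locally finite family with bounded overlap.
\item[(3)] For large $R$, every $\nu$ with $T_\nu(2Q)\cap X_R\neq\emptyset$ satisfies $\nu\leq\tau r^{-D}V(R)$, and $X_R$ contains at least $\tau^{-1}r^{-D}V(R)$ inner cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=j(\nu)$. The function $\jb{\xi}$ varies by at most $\sqrt d\,r\lambda_j$ on the cell and by at most twice this amount on $T_\nu(2Q)$. Hence $\jb{\xi}=(1+O(\eta))\lambda_j$ on $T_\nu(2Q)$. The dilation factors of $T_\nu$ are $(1+O(r))\lambda_j^{-\delta}$ and $\lambda_j^\rho$, so (1) is the chain rule. A given point lies in $T_\nu(2Q)$ for boundedly many levels, and for at most $3^D$ cells of each level. This gives (2).

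For (3), use the measure $\jb{\xi}^{n\delta-d\rho}\,dx\,d\xi$, in which each cell has measure $(1+O(\eta))r^D$. Put $t=\sqrt d\,\eta^2$. The cells of level $j$ lie in $\{(1-t)\lambda_j\leq\jb{\xi}\leq(1+t)\lambda_{j+1}\}$, and the inner ones cover $\{(1+t)\lambda_j<\jb{\xi}<(1-t)\lambda_{j+1}\}$. By \eqref{eq:V}, for large $j$ both sets have measure $(1+O(\eta))(V(\lambda_{j+1})-V(\lambda_j))$. Dividing by the measure of a cell gives the number of cells, and of inner cells, of level $j$. Now sum over $j$, using that $V(R)\to\infty$ and that $V((1+O(\eta))R)=(1+O(\eta))V(R)$ for large $R$.
\end{proof}

Let $\chi_0$ be a cutoff equal to one on $Q$ and supported in $(1+\eta)Q$. Put $\varphi_\nu=\chi_0\circ T_\nu^{-1}$, extended by zero, and
\[
\psi_\nu=\varphi_\nu\prod_{\mu<\nu}(1-\varphi_\mu),\qquad\text{so that}\qquad\sum_\nu\psi_\nu=1.
\]
Near each point only boundedly many factors differ from one. By Lemma~\ref{lem:cells}(1) for order $m=0$ and the Leibniz rule, the functions $\psi_\nu\circ T_\nu$ on $2Q$ are cutoffs with a common constant $B$. Therefore
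\[
|\partial^\alpha((\psi_\nu\circ T_\nu)e^{i\zeta\cdot z})|\leq C^{\ell+1}(|\zeta|_\infty+\ell^s)^\ell\qquad\text{for }|\alpha|\leq\ell\text{ and }\ell\geq1.
\]
For absolutely convergent series $u_\nu(z)=\sum_\zeta c_\nu(\zeta)e^{i\zeta\cdot z}$, parts (1) and (2) of the lemma now give
\begin{equation}\label{eq:glue}
p_\ell\Bigl(\sum_\nu\lambda_{j(\nu)}^m\,\psi_\nu\cdot(u_\nu\circ T_\nu^{-1})\Bigr)\leq C^{\ell+1}\sup_\nu\sum_\zeta|c_\nu(\zeta)|\,(|\zeta|_\infty+\ell^s)^\ell.
\end{equation}

\section{Fr\'echet-Approximation with Encoded Cosine Networks}\label{sec:upper}

We use the same shallow network on every cell. Its inputs are the local coordinate $z$ and an address of the cell. Given $\kappa>0$, choose $K\in\N$ so large that
\[
q:=\exp(\kappa Kr^D/\tau)\geq8 .
\]
With $e_1,\dots,e_K$ the standard basis of $\R^K$, define the addresses by
\[
y_{kK+l}=q^ke_l\qquad(k\geq0,\ 1\leq l\leq K).
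\]

\begin{definition}[Encoded Cosine Networks]
Let $\Sigma_N$ be the class of shallow networks with complex cosine activation,
\[
g(z,y)=\sum_{k=1}^Nv_k\,e^{i(\zeta_k\cdot z+b_k\cdot y)},\qquad v_k\in\CC,\quad\zeta_k\in\R^D,\quad b_k\in\R^K.
\]
The \emph{encoded network} associated with $g\in\Sigma_N$ is
\[
\Enc g(x,\xi)=\sum_\nu\lambda_{j(\nu)}^m\,\psi_\nu(x,\xi)\,g\bigl(T_\nu^{-1}(x,\xi),y_\nu\bigr).
\]
\end{definition}

The class $\Sigma_N$ is the one used in \cite{AD,SX}. The encoding $\Enc$ has no trainable parameters and depends neither on the target nor on the accuracy. At each point it requires a bounded number of evaluations of $g$.

By \eqref{eq:glue}, $\Enc g\in\Sym$ for every choice of weights. The model $\Enc\Sigma_N$ has $W=(K+D+2)N$ real parameters. Its sensitivity is $\kappa$, because $g(z,y_\nu)$ is Lipschitz on bounded parameter sets with constant $O(|y_\nu|)$, and Lemma~\ref{lem:cells}(3) gives $|y_\nu|\leq q^{\nu/K}\leq e^{\kappa V(R)}$ for large $R$ and all $\nu$ that contribute on $X_R$.

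The next lemma is a quantitative form of the classical interpolation argument for Hadamard sets \cite{St,GH}.

\begin{lemma}[Lacunary Interpolation]\label{lem:interp}
Let $q\geq8$, $K\geq1$, and $h=\ln((q-1)/\pi)$. For every complex sequence with $|c_\nu|\leq1$ and every $J\in\Z_+$ there are $b_k\in\R^K$ and $v_k\geq0$ with $\sum_kv_k\leq2$ such that
\[
\sup_\nu\Bigl|c_\nu-\sum_{k=1}^{2J}v_ke^{ib_k\cdot y_\nu}\Bigr|\leq e^{-hJ}.
\]
\end{lemma}

\begin{proof}
Given real phases $(\phi_k)_{k\geq0}$, put $t_{-1}=0$ and choose $t_k$ successively with $q^kt_k\equiv\phi_k\pmod{2\pi}$ and $|t_k-t_{k-1}|\leq\pi q^{-k}$. The limit $t$ satisfies $q^k|t-t_k|\leq\pi/(q-1)=e^{-h}$. Doing this in each of the $K$ coordinates, we see that every unimodular sequence is uniformly within $e^{-h}$ of $(e^{ib\cdot y_\nu})_\nu$ for some $b\in\R^K$.

Every point of the unit disc is the mean of two unimodular numbers. This proves the case $J=1$, with $v_1=v_2=1/2$. Apply this case to $e^h$ times the residual and repeat. The coefficients sum to at most $\sum_{k\geq0}(\pi/7)^k<2$.
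\end{proof}

\subsection{Approximation of the Full H\"ormander Class}

\begin{theorem}[Universal Approximation of H\"ormander Symbols]\label{thm:dense}
For every $\kappa>0$ and every encoding as above, $\bigcup_N\Enc\Sigma_N$ is dense in $(\Sym,d_S)$.
\end{theorem}

One finite set of Fourier modes suffices for all cells. Each mode has one coefficient per cell, and Lemma~\ref{lem:interp} stores this infinite sequence in finitely many neurons.

\begin{proof}
Let $a\in\Sym$. Let $\chi_1$ be a cutoff equal to one on $(1+\eta)Q$ and supported in the interior of $(1+2\eta)Q$. On the latter cube, expand
\begin{equation}\label{eq:fourier}
u_\nu:=\chi_1a_\nu=\sum_{\zeta\in\Gamma_+}c_\nu(\zeta)e^{i\zeta\cdot z},\qquad\Gamma_+=\frac{2\pi}{(1+2\eta)r}\Z^D.
\end{equation}
Then $a=\sum_\nu\lambda_{j(\nu)}^m\psi_\nu\cdot(u_\nu\circ T_\nu^{-1})$. By Lemma~\ref{lem:cells}(1), each derivative of $u_\nu$ is bounded uniformly in $\nu$. Hence $\sup_\nu|c_\nu(\zeta)|$ decays faster than any power of $|\zeta|$.

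Fix $\ell\geq1$. Choose a finite set $Z\subset\Gamma_+$ whose complement contributes at most $2^{-\ell-1}$ to the right-hand side of \eqref{eq:glue}. For each $\zeta\in Z$, Lemma~\ref{lem:interp} gives a finite exponential sum $g_\zeta$ on $\R^K$ for which $\sup_\nu|c_\nu(\zeta)-g_\zeta(y_\nu)|$ is as small as we wish. The function
\begin{equation}\label{eq:g}
g(z,y)=\sum_{\zeta}e^{i\zeta\cdot z}g_\zeta(y)
\end{equation}
is a shallow cosine network, and by \eqref{eq:glue} we can arrange that $p_\ell(a-\Enc g)\leq2^{-\ell}$. Then $d_S(a-\Enc g)\leq3\cdot2^{-\ell}$ by \eqref{eq:split}.
\end{proof}

\begin{remark}
This proof does not use the order in which the cells are numbered. Density therefore also holds for symbols with uniform estimates on $\R^n\times\R^d$. Compactness in $x$ is needed only to make $V(R)$ finite.
\end{remark}

\subsection{Approximation of Gevrey Symbols}

\begin{theorem}[Sufficient Number of Parameters]\label{thm:upper}
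Let $\kappa>0$, let $\eta$ be small, and let $K\geq K_0(\eta,\kappa)$. For all sufficiently small $\eps$ there is $N$ with
\[
(K+D+2)N\leq(1+O(\eta))\,\frac{H(\log_2(1/\eps))}{\kappa}
\]
such that every $a\in\Gev$ admits $g\in\Sigma_N$ with $d_S(a-\Enc g)<\eps$. Moreover, $\sum_k|v_k|$ is bounded independently of $a$ and $\eps$.
\end{theorem}

The metric requires control of about $\ell=\log_2(1/\eps)$ derivatives, which amplify the relevant modes by about $\ell^{s\ell}$. We store each coefficient slightly more accurately than $\ell^{-s\ell}$.

\begin{proof}
Put
\[
\ell=\lceil\log_2(1/\eps)\rceil+2,\qquad\Lambda=(1+\eta)s\ell\ln\ell,\qquad\omega(\zeta)=s\Bigl(\frac{|\zeta|_\infty}{\tau^2A}\Bigr)^{1/s}.
\]
By Lemma~\ref{lem:cells}(1) and \eqref{eq:product}, the functions in \eqref{eq:fourier} satisfy $|\partial^\alpha u_\nu|\leq C(\tau A)^{|\alpha|}|\alpha|!^s$. Integration by parts in the direction of the largest coordinate of $\zeta$ gives $|\zeta|_\infty^k|c_\nu(\zeta)|\leq C(\tau A)^kk!^s$ for all $k$. By \eqref{eq:assoc},
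\[
|c_\nu(\zeta)|\leq C_1e^{-\omega(\zeta)},
\]
with $C_1$ independent of $a\in\Gev$.

For each $\zeta\in\Gamma_+$, apply Lemma~\ref{lem:interp} to the sequence $C_1^{-1}e^{\omega(\zeta)}c_\nu(\zeta)$ with
\[
J(\zeta)=\lceil(\Lambda-\omega(\zeta))_+/h\rceil .
\]
Multiply the result by $C_1e^{-\omega(\zeta)}$ to obtain $g_\zeta$, and define $g$ by \eqref{eq:g}. Only finitely many $g_\zeta$ are nonzero, and the outer weights sum to at most $2C_1\sum_\zeta e^{-\omega(\zeta)}$. For every $\zeta$,
\[
\sup_\nu|c_\nu(\zeta)-g_\zeta(y_\nu)|\leq C_1e^{-t(\zeta)},\qquad t(\zeta):=\max\{\Lambda,\omega(\zeta)\}.
\]
We have $|\zeta|_\infty+\ell^s\leq Ct(\zeta)^s$. Since $(\ln t)/t$ is eventually decreasing, for large $\ell$ and all $t\geq\Lambda$,
\[
\frac{s\ell\ln t}{t}\leq\frac{\ln\Lambda}{(1+\eta)\ln\ell}\leq1-\frac\eta2 .
\]
Thus \eqref{eq:glue} yields, for large $\ell$,
\[
p_\ell(a-\Enc g)\leq C^{\ell+1}\sum_\zeta e^{-\eta t(\zeta)/2}\leq C^{\ell+1}e^{-\eta\Lambda/4}\sum_\zeta e^{-\eta\omega(\zeta)/4}\leq2^{-\ell}.
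\]
Hence $d_S(a-\Enc g)\leq3\cdot2^{-\ell}<\eps$.

It remains to count. By \eqref{eq:count}, for large $\ell$,
\[
N=2\sum_\zeta J(\zeta)\leq\frac2h\sum_\zeta(\Lambda-\omega(\zeta))_++O(\Lambda^{sD})\leq(1+O(\eta))\frac{r^DH(\ell)}h .
\]
As $K\to\infty$ we have $h/K\to\kappa r^D/\tau$. So $(K+D+2)r^D/h\leq(1+\eta)\tau/\kappa$ for $K\geq K_0$. Since $H(\ell)\sim H(\log_2(1/\eps))$, the claim follows.
\end{proof}

\section{Fr\'echet-Approximation with Arbitrary Models}\label{sec:lower}

We now show that no other architecture does better. Let $W_\kappa(\eps)$ be the least $W$ for which some model with $W$ parameters and sensitivity $\kappa$ satisfies $\inf_\theta d_S(a-F_\theta)<\eps$ for every $a\in\Gev$.

\begin{theorem}[Exact Parameter Asymptotics]\label{thm:main}
For every $\kappa>0$,
\[
\lim_{\eps\to0}\frac{\kappa\,W_\kappa(\eps)}{H(\log_2(1/\eps))}=1,
\]
that is, \eqref{eq:main} holds. Moreover, for every countable family of models of sensitivity $\kappa$ there is a single $a\in\Gev$ such that, for each model in the family,
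\begin{equation}\label{eq:lower}
\inf_{\theta\in\R^W}d_S(a-F_\theta)<\eps\quad\Longrightarrow\quad\kappa W\geq(1-o(1))\,H(\log_2(1/\eps)).
\end{equation}
Here $o(1)$ refers to $\eps\to0$ and depends neither on the family nor on the model.
\end{theorem}

On $X_R$, a model can reproduce about $e^{\kappa WV(R)}$ distinguishable patterns, while $\Gev$ contains about $e^{H(\ell)V(R)}$ of them. The size of the weights enters this comparison only through a constant factor, which becomes irrelevant as $R\to\infty$. The next two lemmas make the two counts precise.

\begin{lemma}[Patterns Missed by a Model]\label{lem:miss}
Let $\Alp$ be a finite set, and let $\Nb_u$, $u\in\Alp$, be sets of functions on $Q$ with positive mutual distances in the supremum norm. Consider a model of sensitivity $\kappa$ with
\begin{equation}\label{eq:small}
\kappa W<\tau^{-1}r^{-D}\ln\#\Alp .
\end{equation}
Then for all $M,R_0\geq1$ there are a finite set $I$ of inner cells disjoint from $X_{R_0}$ and a word $(u_\nu)\in\Alp^I$ such that no $\theta\in[-M,M]^W$ satisfies $(F_\theta)_\nu|_Q\in\Nb_{u_\nu}$ for all $\nu\in I$.
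\end{lemma}

\begin{proof}
Let $I$ consist of the inner cells in $X_R$ that do not meet $X_{R_0}$. By Lemma~\ref{lem:cells}(3), $\#I\geq\tau^{-1}r^{-D}V(R)-O(1)$ as $R\to\infty$. Let $\Delta>0$ be the least distance between two of the sets $\Nb_u$.

By the sensitivity bound and Lemma~\ref{lem:cells}(1), we can divide $[-M,M]^W$ into $O(e^{\kappa WV(R)})$ cubes such that $\sup_Q|(F_\theta)_\nu-(F_{\theta'})_\nu|<\Delta$ for all $\nu\in I$ whenever $\theta,\theta'$ lie in the same cube. Each cube then realizes at most one word. By \eqref{eq:small}, for large $R$ there are fewer cubes than the $(\#\Alp)^{\#I}$ words.
\end{proof}

\begin{lemma}[Packing in One Cell]\label{lem:pack}
For $\ell\geq\ell_0(\eta)$ there is a finite set $\Alp_\ell$ of smooth functions supported in the interior of $Q$ such that
\begin{enumerate}
\item[(1)] $|\partial^\alpha u|\leq\tau^{-|\alpha|-1}A^{|\alpha|}|\alpha|!^s$ for all $\alpha$ and all $u\in\Alp_\ell$;
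\item[(2)] $\max_{1\leq k\leq D}\|\partial_k^\ell(u-u')\|_\infty>2^{\ell+2}$ for distinct $u,u'\in\Alp_\ell$;
\item[(3)] $\ln\#\Alp_\ell\geq(1-O(\eta))\,r^DH(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_2$ be a cutoff equal to one on $(1-\eta)Q$ and supported in the interior of $Q$. Put
\[
\Gamma_-=\frac{2\pi}{(1-\eta)r}\Z^D,\qquad\omega(\zeta)=s\Bigl(\frac{\tau|\zeta|_\infty}A\Bigr)^{1/s},\qquad\Lambda=(1-\eta)s\ell\ln\ell,
\]
and $Z=\{\zeta\in\Gamma_-:|\zeta|_\infty\geq\ell^s,\ \omega(\zeta)\leq\Lambda\}$. Let $\Alp_\ell$ consist of all functions
\[
u=\chi_2\sum_{\zeta\in Z}c_\zeta e^{i\zeta\cdot z},\qquad c_\zeta\in e^{-\Lambda}(\Z+i\Z),\qquad|c_\zeta|\leq\frac{c_0\,e^{-\omega(\zeta)}}{\#Z}.
\]
By \eqref{eq:assoc}, $|\zeta|_\infty^ke^{-\omega(\zeta)}\leq(A/\tau)^kk!^s$ for all $k$. So (1) follows from \eqref{eq:product} if $c_0>0$ is small, independently of $\ell$.

Suppose that the coefficients of $u$ and $u'$ differ at $\zeta$, and choose $k$ such that the $k$-th coordinate of $\zeta$ has modulus $|\zeta|_\infty$. On the period cube $(1-\eta)Q$, the function $\partial_k^\ell(u-u')$ is a trigonometric polynomial with a coefficient of modulus at least $\ell^{s\ell}e^{-\Lambda}=\ell^{\eta s\ell}$. This proves (2) for large $\ell$, and it shows that different coefficients give different functions.

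A closed disc of radius $t$ about the origin contains at least $t^2/2$ Gaussian integers. Therefore
\[
\ln\#\Alp_\ell\geq2\sum_{\zeta\in Z}(\Lambda-\omega(\zeta))-O(\Lambda^{sD}\ln\Lambda).
\]
The excluded modes with $|\zeta|_\infty<\ell^s$ contribute $O(\ell^{sD}\Lambda)=o(\Lambda^{1+sD})$ to the sum in \eqref{eq:count}. Hence \eqref{eq:count} gives (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u\in\Alp_\ell$ let
\[
\Nb_u=\{v\in C^\ell(Q):\max_k\|\partial_k^\ell(v-u)\|_\infty\leq2^{\ell+1}\}.
\]
These sets have positive mutual distances. Otherwise, for some $u\neq u'$, the function $u-u'$ would be a uniform limit of functions $f$ with $\max_k\|\partial_k^\ell f\|_\infty\leq2^{\ell+2}$. This bound passes to distributional limits, which contradicts Lemma~\ref{lem:pack}(2).

Enumerate all quadruples consisting of a model in the family, an integer $M\geq1$, a small $\eta$ with $1/\eta\in\N$, and an integer $\ell\geq\ell_0(\eta)$, such that \eqref{eq:small} holds for $\Alp_\ell$. For the $k$-th quadruple, apply Lemma~\ref{lem:miss} to the cells belonging to its $\eta$, with $R_0\geq k$ so large that $X_{R_0}$ contains all cells used before. On each cell $\nu\in I$ define $a=\lambda_{j(\nu)}^m\,u_\nu\circ T_\nu^{-1}$, and put $a=0$ outside all selected cells. The pieces have disjoint compact supports, which form a locally finite family. Hence $a\in\Gev$ by Lemmas~\ref{lem:cells}(1) and~\ref{lem:pack}(1).

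Fix a model, $\eta$, and $\ell$ that occur in the list. Any $\theta$ lies in $[-M,M]^W$ for some integer $M$. If $p_\ell(a-F_\theta)<1$, then Lemma~\ref{lem:cells}(1) and $\tau<2$ give $(F_\theta)_\nu|_Q\in\Nb_{u_\nu}$ on all cells selected for this quadruple, which is impossible. So $d_S(a-F_\theta)\geq2^{-\ell-1}$ for all $\theta$, by \eqref{eq:split}.

Now let a model in the family satisfy $\inf_\theta d_S(a-F_\theta)<\eps$, and put $\ell=\lfloor\log_2(1/\eps)\rfloor-1$. Then $2^{-\ell-1}\geq\eps$, so \eqref{eq:small} fails for every admissible $\eta$ with $\ell\geq\ell_0(\eta)$. Lemma~\ref{lem:pack}(3) gives $\kappa W\geq(1-O(\eta))H(\ell)$. Since $\eta$ can be taken arbitrarily small as $\eps\to0$, this proves \eqref{eq:lower}.

Applying \eqref{eq:lower} to families with one member shows that the lower limit in the theorem is at least one. Theorem~\ref{thm:upper}, with $\eta\to0$, shows that the upper limit is at most one.
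\end{proof}

The same counting shows that some positive sensitivity is necessary, even for the weakest semi-norm.

\begin{proposition}[Necessity of Positive Sensitivity]\label{prop:zero}
Consider countably many models, each of which has sensitivity $\kappa$ for every $\kappa>0$. Then there is $a\in\Sym$ with $p_0(a-F_\theta)\geq1$ for all of these models and all $\theta$.
\end{proposition}

\begin{proof}
Fix $\eta$, and take $\Alp=\{3\chi_2,-3\chi_2\}$ and $\Nb_u=\{v:|v(0)-u(0)|\leq2\}$. Each model satisfies \eqref{eq:small} for small $\kappa$. Construct $a$ as in the previous proof, running through all pairs of a model and an integer $M$. Then $a\in\Sym$ by Lemma~\ref{lem:cells}(1). If $p_0(a-F_\theta)<1$, then $\theta$ would realize one of the excluded words.
\end{proof}

\section{Fr\'echet-Approximation with Feed-Forward Networks}\label{sec:ff}

We finally ask when ordinary neurons can take over the role of the encoding. A \emph{feed-forward network} is a finite acyclic computation with inputs $(x,\xi)\in[0,1)^n\times\R^d$. Each node applies an activation $\sigma:\R^k\to\R$ to affine combinations of inputs and earlier nodes. The output is a complex affine combination of inputs and nodes. The coefficients of all these combinations are the parameters.

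\subsection{Activations of Polynomial Growth}

We call $\sigma$ \emph{tempered} if $|\sigma(t)-\sigma(t')|\leq C(1+|t|+|t'|)^C|t-t'|$ for some $C$ and all $t,t'$. This covers Lipschitz activations, powers of ReLU, products, softmax, and regularized layer normalization.

\begin{theorem}[Universality with Tempered Activations]\label{thm:tempered}
\leavevmode
\begin{enumerate}
\item[(1)] If $(\rho,\delta)=(1,0)$, there is a finite set of smooth tempered activations whose feed-forward networks approximate every $a\in\Sym$ arbitrarily well in $d_S$.
\item[(2)] If $(\rho,\delta)\neq(1,0)$, then for every countable set of tempered activations there is $a\in\Sym$ with $p_0(a-F)\geq1$ for all feed-forward networks $F$ with these activations.
\end{enumerate}
\end{theorem}

For $n=0$, the quantity $p_0(a-F)$ is the norm of the Fourier multiplier with symbol $a-F$ from the Sobolev space of order $m$ to $L^2$. In that case (2) is an obstruction in operator norm.

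\begin{proof}
(1) Choose a real $\Psi\in C_c^\infty((\frac23,\frac32))$ with $\sum_{j\geq0}\Psi(2^{-j}t)=1$ for $t\geq1$, and $\widetilde\Psi\in C_c^\infty((\frac12,2))$ equal to one on its support. For $a\in S^m_{1,0}$, the functions
\[
u_j(x,z)=2^{-jm}\,\widetilde\Psi\bigl((4^{-j}+|z|^2)^{1/2}\bigr)\,a(x,2^jz)
\]
are supported in $|z|\leq2$, and each derivative is bounded uniformly in $j$. Expand them in Fourier series on $(\R/\Z)^n\times[-\pi,\pi]^d$. Truncate as in Theorem~\ref{thm:dense}, and apply Lemma~\ref{lem:interp} with $K=1$ and $q=8$. For given $\ell$, this yields a shallow cosine network $g$, periodic in $x$, for which $\sup_j\|u_j-g(\cdot,\cdot,8^j)\|_{C^\ell}$ on this domain is arbitrarily small. Put
\[
F(x,\xi)=\sum_{j\geq0}2^{jm}\,\Psi(2^{-j}\jb{\xi})\,g(x,2^{-j}\xi,8^j).
\]
The same sum with $u_j(x,2^{-j}\xi)$ in place of $g$ equals $a$. At each point at most two terms are nonzero, and $\jb{\xi}\asymp2^j$ for these terms. Hence $p_\ell(a-F)$ is at most $C_\ell$ times the above supremum.

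We still have to write $F$ as a finite network. For $l\in\{0,1\}$, the intervals $[\frac232^j,\frac322^j]$ with $j\geq0$ and $j\equiv l\pmod2$ are separated by gaps of length at least one. So there are smooth tempered functions $\sigma_{l,1}$ and $\sigma_{l,2}$ that equal $2^{-j}$ and $8^j$, respectively, on these intervals. The function $\sigma_{l,0}(t)=\sum_{j\geq0,\,j\equiv l}2^{jm}\Psi(2^{-j}t)$ is also smooth and tempered, and
\[
F(x,\xi)=\sum_{l=0}^1\sigma_{l,0}(\jb{\xi})\;g\bigl(x,\ \sigma_{l,1}(\jb{\xi})\,\xi,\ \sigma_{l,2}(\jb{\xi})\bigr).
\]
This formula uses only these six functions, $\jb{\cdot}$, the cosine, and the product.

(2) There are countably many architectures. For each of them, induction over the nodes shows that on $X_R$ and for bounded parameters, all node values and their Lipschitz constants in $\theta$ are bounded by a polynomial in $R$. Since $V(R)\asymp R^\gamma$ with $\gamma>0$, each architecture has sensitivity $\kappa$ for every $\kappa>0$. Proposition~\ref{prop:zero} applies.
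\end{proof}

\subsection{Limitations for Standard Activations}

The activations in Theorem~\ref{thm:tempered}(1) cannot be replaced by the most common ones. Call a network \emph{standard} if each activation is either the product or a locally Lipschitz function $\sigma:\R\to\R$ for which there are polynomials $\sigma_\pm$ with
\[
\sigma(t)-\sigma_\pm(t)=O(|t|^{-\infty})\qquad(t\to\pm\infty).
\]
Here $O(|t|^{-\infty})$ means decay faster than every power. Examples are ReLU and its integer powers, $\tanh$, softplus, GELU, and SiLU.

\begin{theorem}[Rigidity of Standard Networks]\label{thm:rigid}
Let $d\geq2$, let $k\geq1$ be an integer with $\rho k>2m$, and let $F$ be a standard network with $p_k(F)<\infty$. Then for each $x$ there is a polynomial $P$ with
\[
F(x,\xi)=P(\xi)+O(|\xi|^{m-\rho k/2})\qquad(|\xi|\to\infty).
\]
If $a\in\Sym$ is a $d_S$-limit of standard networks, then for each $x$ there is a polynomial $P$ with $a(x,\xi)=P(\xi)+o(|\xi|^m)$.
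\end{theorem}

In particular, the inhomogeneous Riesz symbol $\xi_1/\jb{\xi}\in S^0_{1,0}$ and the symbol $\jb{\xi}^{-2}\in S^{-2}_{1,0}$ of $(1-\Delta)^{-1}$ have positive distance from the standard networks of all depths and widths. The reason is that such a network is essentially piecewise polynomial at infinity, and the symbol estimates do not allow it to switch between pieces.

\begin{proof}
We use two facts about polynomials. The first is the Remez inequality \cite{BG}: if $E$ is a measurable subset of a ball $B$ with $|E|\geq c|B|$, then $\sup_B|P|\leq C\sup_E|P|$, where $C$ depends only on $c$, $d$, and $\deg P$. The second is that a fixed $P\neq0$ satisfies
\begin{equation}\label{eq:poly}
\sup_B|P|\geq c_P\,t^{\deg P}\qquad\text{for every ball $B$ of radius $t$},
\end{equation}
because translation does not change its top coefficients.

Fix $x$, and let $B(\xi_0)$ be the ball about $\xi_0$ of radius $|\xi_0|^{\rho/2}$. For non-constant $P$, the two facts show that the set $\{|P|\leq|\xi_0|^{\rho/4}\}$ has relative measure $o(1)$ in $B(\xi_0)$ as $|\xi_0|\to\infty$.

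We claim that for every node $f$, and for $f=F$, there are a finite set $\mathcal P$ of polynomials and sets $E(\xi_0)\subset B(\xi_0)$ of relative measure $1-o(1)$ such that
\[
\sup_{E(\xi_0)}\ \min_{P\in\mathcal P}|f-P|=O(|\xi_0|^{-\infty}).
\]
This property holds for affine functions and is preserved by linear combinations and products. To pass from a real $f$ to $\sigma(f)$, remove from $E(\xi_0)$ the points where some non-constant $P\in\mathcal P$ satisfies $|P|\leq|\xi_0|^{\rho/4}$. At a remaining point, let $P$ attain the minimum. If $P$ is constant, then $\sigma(f)$ is within $O(|\xi_0|^{-\infty})$ of the constant $\sigma(P)$. Otherwise it is this close to $\sigma_+\circ P$ or to $\sigma_-\circ P$. The claim follows by induction.

Let $\mathcal P$ now belong to $F$. Since $p_k(F)<\infty$, the Taylor polynomial $T$ of $F$ at $\xi_0$ of degree $k-1$ satisfies $|F-T|\leq C|\xi_0|^{m-\rho k/2}$ on $B(\xi_0)$. For large $|\xi_0|$, some $P_{\xi_0}\in\mathcal P$ is $O(|\xi_0|^{-\infty})$-close to $F$ on a subset of relative measure at least $1/(2\#\mathcal P)$. The Remez inequality for $T-P_{\xi_0}$ gives
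\[
\sup_{B(\xi_0)}|F-P_{\xi_0}|\leq C|\xi_0|^{m-\rho k/2},
\]
and the right-hand side tends to zero. If $|\xi_0-\xi_0'|\leq1$, then $P_{\xi_0}-P_{\xi_0'}$ is therefore $o(1)$ on a unit ball. Since $\mathcal P$ is finite, \eqref{eq:poly} forces $P_{\xi_0}=P_{\xi_0'}$ for large $|\xi_0|$. The exterior of a ball is connected for $d\geq2$, so $P_{\xi_0}$ is eventually independent of $\xi_0$. This proves the first statement.

For the second, let $d_S(a-F_j)\to0$. For large $j$ we have $p_k(F_j)<\infty$, so $F_j(x,\cdot)=P_j+o(|\xi|^m)$. The polynomials $P_j$ are $O(|\xi|^m)$ at infinity and thus lie in a fixed finite-dimensional space. Since $p_0(a-F_j)\to0$, they converge to $a(x,\cdot)$ in the semi-norm $\limsup_{|\xi|\to\infty}|\xi|^{-m}|f(\xi)|$. The distance to a finite-dimensional subspace is attained in any semi-norm, which gives $P$.
\end{proof}

\begin{remark}
It is stated in \cite[Proposition 1]{SLH} that GELU symbol networks belong to $S^1_{1,0}$. For $d\geq2$ this already fails for $\mathrm{GELU}(\xi_1)$, whose second derivative does not decay along $\xi_1=0$. Theorem~\ref{thm:rigid}, applied for all large $k$, shows that a standard network can belong to $\Sym$ only if it is a polynomial in $\xi$ plus a rapidly decreasing function.
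\end{remark}

\end{document}
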